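\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\N{\mathbb N}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\calL{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Inverse estimates and analyticity]{Inverse estimates force analyticity of positive semigroups on Banach lattices with nontrivial convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper is concerned with positive $C_0$-semigroups on a Banach lattice $X$ whose resolvent is bounded below on the positive cone. This inverse estimate holds exactly when all positive control operators are $L^1$-admissible, and every stochastic semigroup on $L^1$ satisfies it. We prove that it forces the semigroup to be analytic if $X$ is $p$-convex for some $p>1$. Moreover, after a shift, the negative generator then has a bounded $H^\infty$-calculus of angle less than $\pi/2$, and the whole unit ball of this calculus is dominated by one positive operator from $X$ to $X''$. The same conclusions hold if $X$ is $q$-concave for some $q<\infty$ and the domain of the generator is majorizing. Each geometric assumption is necessary for the corresponding result to hold on all closed sublattices of $\ell^2(X)$, and neither can be replaced by reflexivity. As an application, for both classes of semigroups on $L^p$, $1<p<\infty$, we characterize the $L^p$-admissibility of arbitrary control and observation operators by resolvent conditions.
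\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Consider the linear system
\begin{subequations}
\begin{align}
\dot z(t)&=Az(t)+Bu(t),\qquad t>0,\qquad z(0)=x,\label{eq:1}\\
y(t)&=Cz(t),\qquad t>0,\label{eq:2}
\end{align}
\end{subequations}
where $A$ generates a positive $C_0$-semigroup $\T=(T(t))_{t\ge0}$ on a Banach lattice $X$, and the operators $B$ and $C$ may be unbounded. The first step towards the well-posedness of \eqref{eq:1}--\eqref{eq:2} is to check that $B$ and $C$ are admissible \cite{WC,WO}. El Gantouh \cite[Theorem 2.1]{EG} showed that every positive $B$ is admissible if, for some $\mu_0>s(A)$ and $c>0$,
\begin{equation}\label{R}\tag{R}
\|R(\mu_0,A)x\|\ge c\|x\|,\qquad x\in X_+.
\end{equation}
For positive observation operators he used the dual condition \cite[Proposition 3.1]{EG}
\begin{equation}\label{Rs}\tag{R$^*$}
\|R(\mu_0,A)^*\varphi\|\ge c\|\varphi\|,\qquad \varphi\in X'_+.
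\end{equation}
These \emph{inverse estimates} come from the work of Batty and Robinson \cite{BaRo} and Arendt \cite{Arendt}. For a densely defined resolvent positive operator, each of them implies that $A$ is a generator and that $s(A)=\omega_0(A)$.

Every stochastic semigroup on $L^1$ satisfies \eqref{R}, the translation group included. So \eqref{R} does not look like a regularity condition. It is remarked in \cite{EG} that the state spaces on which it is met in practice are $L^1$-spaces. However, there are also unbounded generators satisfying \eqref{R} on $L^p$ for every $1<p<\infty$ (Section \ref{Sec5}). This leads to the following question: \emph{what does an inverse estimate say about the dynamics when the state space is far from $L^1$?} Our answer has three parts.
\begin{itemize}
\item[(1)] If $X$ is $p$-convex for some $p>1$, then \eqref{R} implies that $\T$ is analytic. So does \eqref{Rs}, if $X$ is $q$-concave for some $q<\infty$.
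\item[(2)] In both cases a single positive operator dominates the whole $H^\infty$-calculus.
\item[(3)] On $L^p$, $1<p<\infty$, either estimate reduces the $L^p$-admissibility of $B$ and $C$, positive or not, to resolvent conditions.
\end{itemize}
We now make these statements precise.

(1) On a lattice that is $p$-convex for some $p>1$, \eqref{R} holds if and only if $\T$ is analytic and each $T(t)$ is bounded below on $X_+$ (Theorem \ref{T:control}). This covers $L^p$ for $1<p<\infty$, and $C_0(\Omega)$. The dual result (Theorem \ref{T:obs}) shows that a positive semigroup on $L^q$, $1\le q<\infty$, is analytic as soon as every function lies below an element of $D(A)$. No compactness, contractivity or irreducibility is assumed. The geometric assumptions are exactly those under which the results hold on all closed sublattices of $\ell^2(X)$ (Theorem \ref{T:sharp}).

(2) Under the assumptions in (1), for $\omega>\omega_0(A)$ we find $\nu<\pi/2$ and a positive operator $V:X\to X''$ such that
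\[
|f(\omega-A)x|\le \|f\|_\infty V|x|
\]
for all $x$ and all bounded holomorphic $f$ on the sector of half-angle $\nu$ (Theorem \ref{T:main}). On $L^p$, $1\le p<\infty$, the operator $V$ can be taken to act on $X$ itself. It follows that the total variation of $t\mapsto e^{-\omega t}T(t)x$, taken in the lattice sense, is controlled by a \emph{linear} operator applied to $|x|$ (Corollary \ref{C:BV}).

(3) This variation bound gives the conclusion of the Weiss conjecture in its $L^p$-form, for inputs and outputs in arbitrary Banach spaces (Theorem \ref{T:Weiss}).

Let us compare these results with earlier work. The closest result known to us is due to Arora, Gl\"uck, Paunonen and Schwenninger \cite[Corollary B.2]{AGPS}: if \eqref{R} holds and $A$ has compact resolvent, then $X$ is an $AL$-space under an equivalent norm. Thus the generators in Theorem \ref{T:control} never have compact resolvent in infinite dimensions, and we describe a case which that result leaves open. The estimate \eqref{R} is applied to input-to-state stability in \cite{ELLC}. Haak and Kunstmann \cite{HK2} recently obtained an $H^\infty$-calculus, for angles larger than $\pi/2$, when some $T(t_0)$ is bounded below on the whole of a UMD space. For unbounded generators their hypothesis excludes ours (Corollary \ref{C:transport}). A calculus of angle less than $\pi/2$ is known for positive contraction semigroups on $L^p$, $1<p<\infty$, that are \emph{assumed} to be bounded analytic \cite{KW}. Order bounded orbits are studied in \cite{GK}, and the inheritance of analyticity under domination in \cite{Gl}. Two classical relatives of our theorem are the criterion $\limsup_{t\to0}\|T(t)-I\|<2$ for analyticity \cite{Kato,Neu}, which has its origin in Kendall's work on Markov chains, and Pisier's theorem \cite{Pisier}, in which the absence of uniform copies of $\ell^1_n$ makes certain semigroups built from commuting projections analytic.

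The proofs borrow the first-passage decomposition and the domination principle from the potential theory of Markov chains \cite{Revuz}. The two main new steps are a bound for sums of hitting operators that is uniform over all partitions (Lemma \ref{L:partition}) and a lattice inequality that converts this bound into sectoriality (Lemma \ref{L:sector}). The passage to admissibility in Section \ref{Sec5} follows Le Merdy \cite{LM} and Haak and Kunstmann \cite{HK1}.

Section \ref{Sec2} relates the inverse estimates to positive control and observation operators. Section \ref{Sec3} contains the main estimates, for a single positive operator. They are transferred to semigroups in Section \ref{Sec4} and applied on $L^p$-spaces in Section \ref{Sec5}.

\medskip
\textbf{Notations and preliminaries.} We refer to \cite{AB,LT,MN} for Banach lattices and to \cite{EN} for semigroups. Banach lattices are real and nonzero, and are complexified when spectral theory is used. We write $X'$ for the dual space, $S^*$ for the adjoint of $S$, and $\calL_+(E,F)$ for the cone of positive operators. We regard $X$ as a sublattice of $X''$. A positive operator $S$ is \emph{bounded below on the cone} if $\|Sx\|\ge c\|x\|$ for some $c>0$ and all $x\ge0$. A subspace of $X$ is \emph{majorizing} if every $x\in X$ lies below one of its elements.

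We say that a complex-linear operator $S$ is \emph{dominated} by a positive operator $W$, and write $S\prec W$, if $|Sx|\le W|x|$ for all complex $x$. This relation is compatible with sums, products, integrals and strong limits. It is equivalent to $|\langle Sx,\varphi\rangle|\le\langle W|x|,|\varphi|\rangle$ for all $x,\varphi$, and hence to $S^*\prec W^*$.

A Banach lattice is \emph{$p$-convex}, respectively \emph{$q$-concave}, with constant $M\ge 1$ if all finite families $(x_k)$ satisfy
\[
\Big\|\Big(\sum|x_k|^p\Big)^{\frac1p}\Big\|\le M\Big(\sum\|x_k\|^p\Big)^{\frac1p},
\quad\text{respectively}\quad
\Big(\sum\|x_k\|^q\Big)^{\frac1q}\le M\Big\|\Big(\sum|x_k|^q\Big)^{\frac1q}\Big\|.
\]
Such lattice expressions are computed pointwise, after representing a principal ideal as a space of continuous functions. The space $L^p$ is $p$-convex and $p$-concave, and $C_0(\Omega)$ is $p$-convex for every $p$. We need the following facts, see \cite[Sections 1.c, 1.d and Theorems 1.f.7, 1.f.12]{LT}.
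\begin{itemize}
\item[(F1)] $X$ is $p$-convex if and only if $X'$ is $p'$-concave, where $1/p+1/p'=1$. Convexity passes to smaller exponents and concavity to larger ones.
\item[(F2)] A lattice that is $q$-concave for some $q<\infty$ is a \emph{KB-space}, that is, norm bounded increasing sequences converge. A KB-space is Dedekind complete, has order continuous norm, and is a projection band in its bidual.
\item[(F3)] If $X$ is not $p$-convex for any $p>1$, then it contains sublattices that are lattice isomorphic to $\ell^1_n$, uniformly in $n$. If $X$ is not $q$-concave for any $q<\infty$, the same holds with $\ell^\infty_n$.
\end{itemize}

As usual $R(\mu,A)=(\mu-A)^{-1}$, and $s(A)$ and $\omega_0(A)$ are the spectral bound and the growth bound. The space $X_{-1}$ is the completion of $X$ for the norm $\|R(\mu,A)\cdot\|$. It is ordered by the closure of $X_+$, and it carries the extended semigroup $\T_{-1}$ with generator $A_{-1}$. For $1\le r<\infty$, operators $B\in\calL(U,X_{-1})$ and $C\in\calL(D(A),Y)$ are \emph{$L^r$-admissible} if, for some $\tau,\kappa>0$,
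\[
\Big\|\int_0^\tau T_{-1}(\tau-s)Bu(s)\,ds\Big\|_X\le\kappa\|u\|_{L^r([0,\tau];U)},
\qquad
\|CT(\cdot)x\|_{L^r([0,\tau];Y)}\le\kappa\|x\|
\]
for all $u\in L^r([0,\tau];U)$ and all $x\in D(A)$, respectively.

Finally, let $\Sigma_\nu=\{\zeta\ne0:|\arg\zeta|<\nu\}$. By $H_0^\infty(\Sigma_\nu)$ we denote the set of $f\in H^\infty(\Sigma_\nu)$ that decay like a power at $0$ and at $\infty$. If $L$ is sectorial of angle less than $\nu$, then for such $f$ the operator $f(L)$ is the Cauchy integral of $f(\zeta)R(\zeta,L)$ over the boundary of an intermediate sector. We use the basic rules of this calculus as given in \cite[Chapters 2 and 3]{Haase}.

\section{Inverse estimates and admissible positive operators}\label{Sec2}
In this section $A$ generates a positive $C_0$-semigroup $\T$ on an arbitrary Banach lattice $X$. The identity
\[
R(\mu_0,A)=\big(I+(\mu-\mu_0)R(\mu_0,A)\big)R(\mu,A),
\]
in which the factors commute, shows that \eqref{R} and \eqref{Rs} do not depend on the choice of $\mu_0>s(A)$, apart from the value of $c$. After replacing $A$ by $A-\omega$, we may therefore assume whenever convenient that
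\begin{equation}\label{normal}
\omega_0(A)<0,\qquad \mu_0=0,\qquad R:=R(0,A)=\int_0^\infty T(t)\,dt.
\end{equation}

We begin with a standard duality argument; compare \cite[Section 2]{Arendt}.

\begin{lemma}\label{L:dual}
Let $S\in\calL_+(X)$ and $c>0$.
\begin{itemize}
\item[(a)] If $\|Sx\|\ge c\|x\|$ on $X_+$, then for every $\varphi\in X'_+$ there is $\psi\in X'_+$ with $\varphi\le S^*\psi$ and $\|\psi\|\le\|\varphi\|/c$.
\item[(b)] If $\|S^*\varphi\|\ge c\|\varphi\|$ on $X'_+$, then for every $x\in X_+$ there is $y\in X_+$ with $x\le Sy$ and $\|y\|\le2\|x\|/c$.
\item[(c)] $S^*$ is bounded below on the cone if and only if $SX$ is majorizing.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The set $\mathcal K=\{S^*\psi-\chi:\psi,\chi\in X'_+,\ \|\psi\|\le1/c\}$ is convex and weak$^*$ closed. Suppose that $\|\varphi\|\le1$ and $\varphi\notin\mathcal K$. Then some $x\in X$ satisfies $\langle x,\varphi\rangle>\sup_{\mathcal K}\langle x,\cdot\rangle$. As the supremum is finite, $x\ge0$. Hence the supremum equals $\|Sx\|/c\ge\|x\|$, a contradiction.

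(b) The same separation argument shows that the unit ball of $X$ lies in the closure of $\{Sy-v:y,v\in X_+,\ \|y\|\le1/c\}$. Thus $x\le Sy_1+x_1$ for some $y_1,x_1\ge0$ with $\|y_1\|\le\|x\|/c$ and $\|x_1\|\le\|x\|/2$. Repeat this with $x_1$ in place of $x$, and so on, and put $y=\sum_ny_n$.

(c) One implication follows from (b). Conversely, if $|x|\le Sy$, then $|\langle x,\varphi\rangle|\le\|y\|$ whenever $\varphi\ge0$ and $\|S^*\varphi\|\le1$. So, if $SX$ is majorizing, the set of these $\varphi$ is bounded by the uniform boundedness principle.
\end{proof}

\begin{lemma}\label{L:lower}
If \eqref{R} holds, then every $T(t)$ is bounded below on the cone. If \eqref{Rs} holds, then every $T(t)$ has majorizing range.
\end{lemma}
\begin{proof}
Assume \eqref{normal}. Since $R-RT(t)=\int_0^tT(s)\,ds$, we have $\|R-RT(t)\|\le c/2$ for small $t$. Hence $\|R\|\|T(t)x\|\ge\frac c2\|x\|$ for these $t$ and all $x\ge0$. The semigroup law and positivity give the first claim for all $t$. For the second, apply the same argument to the adjoints and use Lemma \ref{L:dual}(c).
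\end{proof}

The next result explains the meaning of the two estimates for the system \eqref{eq:1}--\eqref{eq:2}.

\begin{proposition}\label{P:adm}
\begin{itemize}
\item[(a)] The estimate \eqref{R} holds if and only if every positive $B\in\calL(U,X_{-1})$, for every Banach lattice $U$, is $L^1$-admissible.
\item[(b)] The estimate \eqref{Rs} holds if and only if every positive $C\in\calL(D(A),Y)$, for every Banach lattice $Y$, extends to a bounded operator on $X$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume \eqref{normal}.

(a) That \eqref{R} implies admissibility is \cite[Theorem 2.1]{EG}. If \eqref{R} fails, choose $x_n\ge0$ with $\|x_n\|=1$ and $\|Rx_n\|\le4^{-n}$. Then $b=\sum_n2^nx_n$ converges in $X_{-1}$ and defines a positive control operator with $U=\R$. If it were $L^1$-admissible, the indicator function of $[\tau-t,\tau]$ would give
\[
2^n\Big\|\int_0^tT(s)x_n\,ds\Big\|\le\Big\|\int_0^tT_{-1}(s)b\,ds\Big\|\le\kappa t,\qquad 0<t\le\tau.
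\]
Letting $t\to0$, we would get $2^n\le\kappa$ for all $n$.

(b) Assume \eqref{Rs} and let $x\in D(A)$. By Lemma \ref{L:dual}(b), $\pm x\le Ry$ with $\|y\|\le2\|x\|/c$. Hence $|Cx|\le CRy$ and $\|Cx\|\le\frac2c\|CR\|\|x\|$. If \eqref{Rs} fails, choose $\varphi_n\ge0$ with $\|\varphi_n\|=1$ and $\|R^*\varphi_n\|\le4^{-n}$. Then $C=\sum_n2^n\varphi_n$ is a positive element of $\calL(D(A),\R)$. Since $D(A)\cap X_+$ is dense in $X_+$, a bounded extension of $C$ would lie above every $2^n\varphi_n$, which is impossible.
\end{proof}

\section{Positive operators with excessive majorants}\label{Sec3}
By Lemma \ref{L:dual}, an inverse estimate places every positive vector, in $X$ or in $X'$, below a vector that decreases under the dynamics. We study this property for a single operator.

\begin{definition}
Let $Z$ be a Banach lattice, $P\in\calL_+(Z)$ and $K\ge1$. A vector $g\in Z_+$ is \emph{excessive} if $Pg\le g$. We say that $P$ \emph{has $K$-majorants} if for every $x\in Z_+$ there is an excessive $g\ge x$ with $\|g\|\le K\|x\|$.
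\end{definition}

\emph{Throughout this section, $q\ge 1$ is an integer, $Z$ is $q$-concave with constant $M$, and $P\in\calL_+(Z)$ has $K$-majorants.} We put
\[
N:=qK(2KM)^q,\qquad L:=I-P.
\]
Note that $\|P^m\|\le K$ for all $m$, so the spectral radius of $P$ is at most $1$.

A \emph{partition} is a finite set $\pi$ of mutually disjoint band projections on $Z$ whose sum is $I$. Partitions are directed by refinement. Writing $Q^\perp=I-Q$, we define
\[
F_m^\pi:=\sum_{Q\in\pi}(Q^\perp P)^mQ\quad(m\ge0),\qquad
G_m^\pi:=\sum_{Q\in\pi}QP(Q^\perp P)^{m-1}Q\quad(m\ge1).
\]
For a Markov chain, these operators record the first entrance into a cell, and the first return to a cell, at time $m$. If $g$ is excessive and $Q$ is a band projection, the vectors $u_Q^{(k)}:=\sum_{m<k}(Q^\perp P)^mQg$ satisfy
\begin{equation}\label{hit}
u_Q^{(0)}=0,\qquad u_Q^{(k+1)}=Qg+Q^\perp Pu_Q^{(k)},\qquad 0\le u_Q^{(k)}\le u_Q^{(k+1)}\le g,
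\end{equation}
where the last inequality follows by induction. Summing over the cells gives a bound that grows with their number. The point of the next lemma is that concavity removes this growth.

\begin{lemma}\label{L:partition}
For every partition $\pi$ and every $k\ge1$ we have $\big\|\sum_{m<k}F_m^\pi\big\|\le N$.
\end{lemma}
\begin{proof}
Let $\pi=\{Q_1,\dots,Q_n\}$ and $x\in Z_+$, and choose an excessive $g\ge x$ with $\|g\|\le K\|x\|$. Put $u_j:=u_{Q_j}^{(k)}$ and $u:=\sum_ju_j$. Since $\sum_{m<k}F_m^\pi x\le u$, it suffices to prove that $\|u\|\le q(2KM)^q\|g\|$. For $E\subset\{1,\dots,n\}$ let
\[
Q_E:=\sum_{j\in E}Q_j,\qquad u_E^{(l)}:=\sum_{j\in E}u_{Q_j}^{(l)},\qquad u_E:=u_E^{(k)},\qquad w_E:=Q_Eu_E.
\]

We first show that
\begin{equation}\label{domination}
\|u_E\|\le K\|w_E\|.
\end{equation}
Choose an excessive $v\ge w_E$ with $\|v\|\le K\|w_E\|$. Suppose that $u_E^{(l)}\le v$ for some $l<k$, as is the case for $l=0$. By \eqref{hit}, $Q_Eu_E^{(l+1)}\le w_E\le Q_Ev$. For $j\in E$ we have $Q_E^\perp Q_j=0$ and $Q_E^\perp Q_j^\perp=Q_E^\perp$, so that
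\[
Q_E^\perp u_E^{(l+1)}=Q_E^\perp Pu_E^{(l)}\le Q_E^\perp Pv\le Q_E^\perp v.
\]
Hence $u_E^{(l+1)}\le v$. By induction $u_E\le v$, which proves \eqref{domination}.

Now let $\delta:=(2KM)^{-q}$, and let $E$ be the random set that contains each index independently with probability $\delta$. Represent the ideal generated by $g$ as a space of continuous functions. The $Q_i$ then act as multiplications by the indicator functions of a partition into clopen sets. At each point of the $i$-th set,
\[
\E\,w_E^q=\sum_{j_1,\dots,j_q}\delta^{\#\{i,j_1,\dots,j_q\}}u_{j_1}\cdots u_{j_q}\le\delta\,(qg+\delta u)^q.
\]
To see the inequality, sum successively over $j_q,\dots,j_1$. In the sum over $j_l$, at most $q$ values belong to $\{i,j_1,\dots,j_{l-1}\}$, and together they contribute at most $qg$ by \eqref{hit}. Every other value carries an additional factor $\delta$, so these contribute at most $\delta u$. One factor $\delta$, belonging to $i$, remains at the end.

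Since $\E u_E=\delta u$, the estimate \eqref{domination} and $q$-concavity yield
\begin{align*}
\delta\|u\|\le\E\|u_E\|&\le K\big(\E\|w_E\|^q\big)^{1/q}\le KM\big\|(\E\,w_E^q)^{1/q}\big\|\\
&\le KM\delta^{1/q}\big(q\|g\|+\delta\|u\|\big)=\tfrac12\big(q\|g\|+\delta\|u\|\big).
\end{align*}
Thus $\delta\|u\|\le q\|g\|$, as required.
\end{proof}

Passing to the limit over partitions, we obtain excessive majorants that depend linearly on the vector.

\begin{lemma}\label{L:H}
The strong limits $F_m:=\lim_\pi F_m^\pi$, $G_m:=\lim_\pi G_m^\pi$ and $H:=\sum_{m\ge0}F_m$ exist and are positive. They satisfy
\begin{equation}\label{FG}
F_0=I,\qquad PF_{m-1}=F_m+G_m,\qquad \Gamma_k:=\sum_{m=1}^kG_m\le I
\end{equation}
for $m,k\ge1$, and
\begin{equation}\label{H}
I\le H,\qquad PH\le H,\qquad\|H\|\le N.
\end{equation}
\end{lemma}
\begin{proof}
If $Q=Q_1+Q_2$ with disjoint band projections $Q_1,Q_2$, then
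\[
(Q^\perp P)^mQ\le(Q_1^\perp P)^mQ_1+(Q_2^\perp P)^mQ_2 .
\]
So $F_m^\pi$ increases under refinement. As $F_m^\pi\le P^m$ and the norm is order continuous, $F_m$ exists. By definition $F_0^\pi=I$ and $PF_{m-1}^\pi=F_m^\pi+G_m^\pi$. Hence $G_m$ exists as well, and the first two identities in \eqref{FG} hold.

A band projection $Q$ commutes with $G_m^\pi$ as soon as $\pi$ refines $\{Q,Q^\perp\}$. Therefore $\Gamma_k$ commutes with all band projections. If $g$ is excessive, then \eqref{hit} gives
\[
\sum_{m=1}^kG_m^\pi g=\sum_{Q\in\pi}QPu_Q^{(k)}\le Pg\le g .
\]
Thus $\Gamma_kQg=Q\Gamma_kg\le Qg$ for every band projection $Q$. By Freudenthal's spectral theorem, every $x\in[0,g]$ is a norm limit of positive linear combinations of vectors $Qg$. So $\Gamma_kx\le x$. Since every positive vector has an excessive majorant, $\Gamma_k\le I$.

By Lemma \ref{L:partition} and (F2), the series defining $H$ converges strongly and $\|H\|\le N$. Clearly $H\ge F_0=I$. Finally, $P\sum_{m<k}F_m=\sum_{m=1}^kF_m+\Gamma_k\le H$ for every $k$, whence $PH\le H$.
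\end{proof}

The operator $H$ controls the variation of the Abel means
\[
\Pi(\lambda):=\lambda(\lambda+L)^{-1},\qquad\lambda>0,
\]
because they factor into an increasing and a decreasing function.

\begin{lemma}\label{L:var}
We have $0\le\Pi(\lambda)\le H$ for $\lambda>0$, and
\[
\int_a^b|\Pi'(\lambda)x|\,d\lambda\le2H|x|
\]
for all $0<a<b<\infty$ and all complex $x$.
\end{lemma}
\begin{proof}
For $0\le s<1$ put $F(s):=\sum_{m\ge0}s^mF_m$. With $\Gamma_0:=0$, it follows from \eqref{FG} that
\begin{equation}\label{factor}
(I-sP)F(s)=I-\sum_{m\ge1}s^mG_m=(1-s)\sum_{k\ge0}s^k(I-\Gamma_k).
\end{equation}
Since $0\le\Gamma_k\le I$, these operators lie in the centre of $Z$. The centre is isometrically isomorphic, as an algebra and as a lattice, to a space of continuous functions on a compact set \cite[Section 3.1]{MN}. In this space, the last series in \eqref{factor} has constant term $1$ and nonnegative coefficients. Its sum therefore has an inverse $\Theta(s)$, which is smooth in $s$ and satisfies
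\[
0\le\Theta(s)\le I,\qquad\Theta'(s)\le0.
\]
For $s=1/(1+\lambda)$, \eqref{factor} now gives
\[
\Pi(\lambda)=(1-s)(I-sP)^{-1}=F(s)\Theta(s).
\]
As $0\le F(s)\le H$ and $F'(s)\ge0$, we obtain $0\le\Pi(\lambda)\le H$ and
\[
|(F\Theta)'(s)x|\le F'(s)|x|-H\Theta'(s)|x|.
\]
Over any compact subinterval of $(0,1)$, each of the two positive terms $F'(s)|x|$ and $-H\Theta'(s)|x|$ has integral at most $H|x|$. A change of variables ends the proof.
\end{proof}

The next lemma uses only \eqref{H}. Define $\theta\in(0,\pi/2)$ by $\cot\theta=1/(8N^2)$.

\begin{lemma}\label{L:sector}
There is $W\in\calL_+(Z)$ with $\|W\|\le25N^3$ such that every nonzero $\zeta\notin\Sigma_\theta$ belongs to $\rho(L)$ and satisfies $\zeta R(\zeta,L)\prec W$.
\end{lemma}
\begin{proof}
We first work on $Z'$, with $J:=H^*$ and $S(t):=e^{-tL^*}=e^{-t}e^{tP^*}\ge0$. By \eqref{H},
\[
I\le J,\qquad JS(t)\le J\quad(t\ge0).
\]
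Let $\beta>0$, let $z$ belong to the complexification of $Z'$, and put $w:=(i\beta+L^*)z$. From $e^{-i\beta t}S(t)z-z=-\int_0^te^{-i\beta s}S(s)w\,ds$ we get
\[
J|S(t)z-e^{i\beta t}z|\le tJ|w|.
\]
Consider the $\pi$-periodic function $\Lambda(\alpha):=J|\re(e^{i\alpha}z)|$. Since $S(t)$ is positive,
\[
\Lambda(\alpha+\beta t)\le J|S(t)\re(e^{i\alpha}z)|+tJ|w|\le\Lambda(\alpha)+tJ|w|.
\]
For $0<h<\pi/2$, we use this with $\beta t=h$ and with $\beta t=\pi-h$. Adding the results gives
\begin{equation}\label{second}
\Lambda(\alpha+h)+\Lambda(\alpha-h)\le2\Lambda(\alpha)+\frac\pi\beta J|w|.
\end{equation}
On the other hand, the identity $|\xi+\eta|+|\xi-\eta|=2(|\xi|\vee|\eta|)$ shows that
\begin{align*}
b_\alpha&:=|\re(e^{i(\alpha+h)}z)|+|\re(e^{i(\alpha-h)}z)|-2\cos h\,|\re(e^{i\alpha}z)|\\
&\phantom{:}=2\big(\sin h\,|\im(e^{i\alpha}z)|-\cos h\,|\re(e^{i\alpha}z)|\big)_+ .
\end{align*}
In particular $b_\alpha\ge0$. So $I\le J$ and \eqref{second} imply
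\[
b_\alpha\le Jb_\alpha\le(2-2\cos h)J|z|+\frac\pi\beta J|w|,\qquad\alpha\in\R.
\]
Represent the ideal generated by $J|z|+J|w|$ as a space of continuous functions. At each point we can choose $\alpha$ such that $e^{i\alpha}z$ is purely imaginary there, and then $b_\alpha=2\sin h\,|z|$ at that point. Consequently,
\[
|z|\le\tan(h/2)\,J|z|+\frac{\pi}{2\beta\sin h}J|w|.
\]
Choose $h$ with $\tan(h/2)=1/(2N)$. Then $\sin h\ge4/(5N)$, so $\pi/(2\sin h)\le2N$. Moreover $I-J/(2N)$ has a positive inverse of norm at most $2$. We conclude that $\beta|z|\le W_0^*|w|$, where
\[
W_0:=2N\big(I-\tfrac1{2N}H\big)^{-1}H,\qquad\|W_0\|\le4N^2.
\]
The points $\pm i\beta$ belong to $\rho(L)$, because the spectral radius of $P$ is at most $1$. By duality and complex conjugation, we have thus proved that $\beta R(i\beta,L)\prec W_0$ for all real $\beta\ne0$.

Let $\varepsilon:=\cot\theta$ and $\zeta=a+i\beta\ne0$ with $\zeta\notin\Sigma_\theta$, that is, $a\le\varepsilon|\beta|$. If $|a|\le\varepsilon|\beta|$, then $|\zeta|\le2|\beta|$, and since $\varepsilon\|W_0\|\le1/2$,
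\[
\zeta R(\zeta,L)=\zeta\sum_{k\ge0}(-a)^kR(i\beta,L)^{k+1}\prec2W_0(I-\varepsilon W_0)^{-1}.
\]
If $a<-\varepsilon|\beta|$, then $|1-\zeta|\ge1+|a|$, and since $P^k\le P^kH\le H$,
\[
\zeta R(\zeta,L)=-\zeta\sum_{k\ge0}(1-\zeta)^{-k-1}P^k\prec\frac{|\zeta|}{|a|}H\le(1+\varepsilon^{-1})H.
\]
The sum $W$ of these two dominating operators has norm at most $16N^2+(1+8N^2)N\le25N^3$.
\end{proof}

Combining the last two lemmas, we arrive at the main result of this section.

\begin{theorem}\label{T:single}
Let $\theta<\nu<\pi/2$. The positive operator $V:=6WH$ has norm at most $150N^4$, and
\[
f(L)\prec\|f\|_\infty V\qquad\text{for all }f\in H_0^\infty(\Sigma_\nu).
\]
\end{theorem}
\begin{proof}
Put $\psi(\zeta):=\zeta(1+\zeta)^{-2}$ and
\[
\Delta(\lambda):=\psi(L/\lambda)=\Pi(\lambda)(I-\Pi(\lambda)).
\]
For $\re\zeta\ge0$ we have $|\psi(\zeta)|\le|\zeta|/(1+|\zeta|^2)$. Hence Lemma \ref{L:sector} gives, for every $\lambda>0$,
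\begin{equation}\label{piece}
f(L)\Delta(\lambda)=\frac1{2\pi i}\int_{\partial\Sigma_\theta}f(\zeta)\psi(\zeta/\lambda)R(\zeta,L)\,d\zeta
\prec\frac{\|f\|_\infty}{\pi}\int_0^\infty\frac{dr}{1+r^2}\;W=\frac{\|f\|_\infty}2W.
\end{equation}
The derivative of $3\Pi^2-2\Pi^3$ is $6\Delta\Pi'$. The family $\Pi(\lambda)$ is bounded and tends to $I$ in norm as $\lambda\to\infty$. As $\lambda\to0$, the product $f(L)\Pi(\lambda)$ tends to $0$ in norm, by dominated convergence in the Cauchy integral of $f(\zeta)\lambda/(\lambda+\zeta)$. Therefore
\[
f(L)=\lim_{a\to0,\ b\to\infty}6\int_a^bf(L)\Delta(\lambda)\Pi'(\lambda)\,d\lambda.
\]
By \eqref{piece} and Lemma \ref{L:var},
\[
\Big|6\int_a^bf(L)\Delta(\lambda)\Pi'(\lambda)x\,d\lambda\Big|\le3\|f\|_\infty W\int_a^b|\Pi'(\lambda)x|\,d\lambda\le6\|f\|_\infty WH|x|.
\]
Passing to the limit completes the proof.
\end{proof}

\section{Analyticity of positive semigroups}\label{Sec4}
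The constants in Section \ref{Sec3} depend only on $q$, $M$ and $K$. This allows us to apply the results to all Yosida approximations of a generator at once.

\begin{theorem}\label{T:main}
Let $A$ generate a positive $C_0$-semigroup $\T$ on a Banach lattice $X$. Assume one of the following:
\begin{itemize}
\item[(a)] $X$ is $p$-convex for some $p>1$ and \eqref{R} holds;
\item[(b)] $X$ is $q$-concave for some $q<\infty$ and \eqref{Rs} holds.
\end{itemize}
Then $\T$ is analytic. Moreover, for every $\omega>\omega_0(A)$ there exist $\nu\in(0,\pi/2)$ and $V\in\calL_+(X,X'')$ such that $\omega-A$ has a bounded $H^\infty(\Sigma_\nu)$-calculus and
\begin{equation}\label{main}
|f(\omega-A)x|\le\|f\|_\infty V|x|
\end{equation}
for all $f\in H^\infty(\Sigma_\nu)$ and all complex $x$. If $X$ is a KB-space, then one can choose $V\in\calL_+(X)$.
\end{theorem}
\begin{proof}
We may assume \eqref{normal} and $\omega=0$. Let $P_n:=nR(n,A)$ and $L_n:=n(I-P_n)$ for $n\ge1$. The resolvent equation gives
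\[
P_nR=RP_n=R-R(n,A)\le R.
\]
In case (a), $R^*\psi$ is therefore excessive for $P_n^*$ whenever $\psi\ge0$. By Lemma \ref{L:dual}(a), each $P_n^*$ has $K$-majorants on $Z:=X'$, with $K=\|R\|/c$. In case (b), Lemma \ref{L:dual}(b) shows in the same way that each $P_n$ has $K$-majorants on $Z:=X$, with $K=2\|R\|/c$. In both cases, by (F1), $Z$ is concave with some integer exponent.

We apply Lemma \ref{L:sector} and Theorem \ref{T:single}, whose conclusions do not change when $L$ is multiplied by $n$. In case (a) we then take adjoints and restrict them to $X\subset X''$. This gives $N$ and $\theta<\nu<\pi/2$, independent of $n$, and operators $V_n\in\calL_+(X,X'')$ with $\|V_n\|\le150N^4$, such that
\begin{align}
\|\zeta R(\zeta,L_n)\|&\le25N^3, &&\zeta\in\mathcal O:=\C\setminus\overline{\Sigma_\theta},\label{un1}\\
|f(L_n)x|&\le\|f\|_\infty V_n|x|, &&f\in H_0^\infty(\Sigma_\nu).\label{un2}
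\end{align}

For $\lambda>0$ we have
\[
(\lambda+L_n)^{-1}=\frac1{\lambda+n}I+\Big(\frac n{\lambda+n}\Big)^2R\Big(\frac{\lambda n}{\lambda+n},A\Big)\longrightarrow R(\lambda,A)
\]
in operator norm. By \eqref{un1} and Vitali's theorem, $R(\zeta,L_n)$ converges in norm for every $\zeta\in\mathcal O$. The limit is a pseudoresolvent that coincides with $R(\zeta,-A)$ for $\zeta<0$. So it is the resolvent of $-A$ on all of $\mathcal O$, see \cite[Section III.4]{EN}. Thus $-A$ is sectorial of angle at most $\theta<\pi/2$, and $\T$ is analytic.

By dominated convergence, $f(L_n)\to f(-A)$ in norm for $f\in H_0^\infty(\Sigma_\nu)$. By the theorems of Banach--Alaoglu and Tychonoff, a subnet of $(V_n)$ converges pointwise in the weak$^*$ topology of $X''$ to some $V\in\calL_+(X,X'')$. The cone $X''_+$ is weak$^*$ closed, so \eqref{un2} yields \eqref{main} for $f\in H_0^\infty(\Sigma_\nu)$.

Now let $f\in H^\infty(\Sigma_\nu)$, and put $e_k(\zeta):=\frac k{k+\zeta}\cdot\frac{k\zeta}{1+k\zeta}$. Then $e_k\in H_0^\infty(\Sigma_\nu)$, $|e_k|\le1$, and $e_k\to1$ pointwise. The operators $(fe_k)(-A)$ are dominated by $\|f\|_\infty V$. Since $A$ is densely defined and invertible, the convergence lemma \cite[Proposition 5.1.4]{Haase} shows that $f(-A)$ is bounded and is their strong limit. This proves \eqref{main}. If $X$ is a KB-space, we compose $V$ with the band projection of $X''$ onto $X$.
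\end{proof}

We can now characterize the two inverse estimates.

\begin{theorem}\label{T:control}
Let $X$ be $p$-convex for some $p>1$, and let $A$ generate a positive $C_0$-semigroup $\T$ on $X$. The following are equivalent:
\begin{itemize}
\item[(i)] The estimate \eqref{R} holds.
\item[(ii)] Every positive control operator is $L^1$-admissible.
\item[(iii)] $\T$ is analytic and every $T(t)$ is bounded below on the cone.
\item[(iv)] For some $t_0>0$, the operator $T(t_0)$ maps $X$ into $D(A)$ and is bounded below on the cone.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition \ref{P:adm} gives (i)$\Leftrightarrow$(ii). Theorem \ref{T:main} and Lemma \ref{L:lower} give (i)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is clear. Under (iv), the operator $S:=(\mu_0-A)T(t_0)$ is bounded by the closed graph theorem. Since $T(t_0)=SR(\mu_0,A)$, we obtain (i).
\end{proof}

\begin{theorem}\label{T:obs}
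Let $X$ be $q$-concave for some $q<\infty$, and let $A$ generate a positive $C_0$-semigroup $\T$ on $X$. The following are equivalent:
\begin{itemize}
\item[(i)] The estimate \eqref{Rs} holds.
\item[(ii)] Every positive observation operator extends to a bounded operator on $X$.
\item[(iii)] $\T$ is analytic and every $T(t)$ has majorizing range.
\item[(iv)] $D(A)$ is majorizing.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition \ref{P:adm} and Lemma \ref{L:dual}(c) show that (i), (ii) and (iv) are equivalent. Theorem \ref{T:main} and Lemma \ref{L:lower} give (i)$\Rightarrow$(iii). Finally, (iii) implies (iv), because $T(1)X\subset D(A)$.
\end{proof}

The inequality \eqref{main} also controls the variation of the semigroup.

\begin{corollary}\label{C:BV}
In the situation of Theorem \ref{T:main}, put $T_\omega(t):=e^{-\omega t}T(t)$ and $V_1:=V/\cos\nu$. Then $T_\omega(t)\le V$ for all $t\ge0$, and
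\begin{equation}\label{BV}
\sum_{k=1}^n\big|\big(T_\omega(t_k)-T_\omega(t_{k-1})\big)x_k\big|\le V_1\big(|x_1|\vee\dots\vee|x_n|\big)
\end{equation}
for all $0\le t_0<\dots<t_n$ and $x_1,\dots,x_n\in X$. Moreover, for $x\in X$, $t>0$ and $0<a<b<\infty$,
\begin{equation}\label{BV2}
|tT_\omega'(t)x|\le V_1|x|,\qquad\int_a^b|T_\omega'(s)x|\,ds\le V_1|x|.
\end{equation}
\end{corollary}
\begin{proof}
Taking $f(\zeta)=e^{-t\zeta}$ and $f(\zeta)=t\zeta e^{-t\zeta}$ in \eqref{main}, we get $T_\omega(t)\le V$ and the first estimate in \eqref{BV2}. Let $S_k:=T_\omega(t_k)-T_\omega(t_{k-1})$. For any signs $\epsilon_k$ and $\zeta\in\Sigma_\nu$,
\[
\Big|\sum_k\epsilon_k(e^{-t_k\zeta}-e^{-t_{k-1}\zeta})\Big|\le\int_0^\infty|\zeta|e^{-t\re\zeta}\,dt\le\frac1{\cos\nu}.
\]
Hence $\sum_k\epsilon_kS_k\le V_1$. Since $X''$ is Dedekind complete, the regular operators from $X$ to $X''$ form a vector lattice. Taking the supremum over all signs in this lattice, we obtain $\sum_k|S_k|\le V_1$, which implies \eqref{BV}. For the second estimate in \eqref{BV2}, take all $x_k$ equal to $x$ and let the mesh of a subdivision of $[a,b]$ tend to zero.
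\end{proof}

\begin{corollary}\label{C:transport}
Let $X$ be $p$-convex for some $p>1$, and let $A$ generate a positive $C_0$-semigroup on $X$ and satisfy \eqref{R}. If, for some $t_0>0$, the operator $T(t_0)$ is a lattice homomorphism or is bounded below on all of $X$, then $A$ is bounded.
\end{corollary}
\begin{proof}
For a lattice homomorphism we have $\|T(t_0)x\|=\|T(t_0)|x|\|$. So, by Lemma \ref{L:lower}, in either case $\|T(t_0)x\|\ge c_0\|x\|$ on $X$ for some $c_0>0$. By analyticity $AT(t_0)$ is bounded, and $c_0\|Ax\|\le\|AT(t_0)\|\|x\|$ for $x\in D(A)$.
\end{proof}

\begin{remark}
For an analytic semigroup, a function $t\mapsto\langle T(t)x,\varphi\rangle$ that vanishes on an open interval vanishes identically. Hence \eqref{R} fails on $L^p$, $1<p<\infty$, for every positive system in which a signal reaches some location only after a positive delay. This includes transport along the edges of a network, whatever the vertex conditions. Note also that, by Lemma \ref{L:lower}, a nilpotent semigroup cannot satisfy \eqref{R} on any Banach lattice. In particular, the inverse estimate stated in \cite[Section 5]{EG} for the transport semigroup with zero inflow does not hold.
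\end{remark}

We close this section by showing that the geometric assumptions are the right ones.

\begin{theorem}\label{T:sharp}
For a Banach lattice $X$ the following are equivalent:
\begin{itemize}
\item[(i)] $X$ is $p$-convex for some $p>1$.
\item[(ii)] On every closed sublattice of $\ell^2(X)$, every positive $C_0$-semigroup whose generator satisfies \eqref{R} is analytic.
\end{itemize}
The same equivalence holds with ``$q$-concave for some $q<\infty$'' in {\rm(i)} and \eqref{Rs} in {\rm(ii)}. Moreover, each of \eqref{R} and \eqref{Rs} is satisfied by some non-analytic positive semigroup on a reflexive Banach lattice.
\end{theorem}
\begin{proof}
If $X$ is $p$-convex, then $\ell^2(X)$ and its closed sublattices are $\min\{p,2\}$-convex, by (F1) and Minkowski's inequality. If $X$ is $q$-concave, they are $\max\{q,2\}$-concave. So (i)$\Rightarrow$(ii) follows in both cases from Theorem \ref{T:main}.

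Let $S_n$ be the cyclic shift on $\ell^1_n$. On the reflexive lattice $E:=\big(\bigoplus_n\ell^1_n\big)_{\ell^2}$, the operator $A:=\bigoplus_nn^2(S_n-I)$ with its maximal domain generates a positive contraction semigroup. Each block of this semigroup is stochastic. Hence $\|R(1,A)x\|=\|x\|$ for $x\ge0$, and \eqref{R} holds. The eigenvalues $n^2(e^{2\pi i/n}-1)$ of $A$ have real parts in $[-2\pi^2,0]$ and unbounded imaginary parts. So the semigroup is not analytic. The adjoint semigroup on $E'=\big(\bigoplus_n\ell^\infty_n\big)_{\ell^2}$ satisfies \eqref{Rs} and is not analytic either. If (i) fails, then by (F3) the space $\ell^2(X)$ has a closed sublattice that is lattice isomorphic to $E$, respectively to $E'$. Hence (ii) fails.
\end{proof}

\section{Application}\label{Sec5}
Let $\Omega$ be a $\sigma$-finite measure space and $1<p<\infty$. A model to which our results apply is the reaction system
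\[
\partial_tz(t,\xi)=\mathsf Q(\xi)z(t,\xi)+(\mathsf Kz(t,\cdot))(\xi),\qquad t>0,\quad\xi\in\Omega,
\]
on $X=L^p(\Omega;\R^d)$. Here $\mathsf K$ is any bounded positive operator, and $\mathsf Q$ is a measurable field of $d\times d$ matrices with nonnegative off-diagonal entries and zero column sums. No bound is imposed on the reaction rates. The matrices $e^{t\mathsf Q(\xi)}$ are column stochastic. Hence multiplication by $\mathsf Q$ generates a positive $C_0$-semigroup, and $\mu R(\mu,\mathsf Q)$ preserves the equivalent norm $\|\sum_i|z_i|\|_{L^p}$ of positive functions. Since $R(\mu,\mathsf Q+\mathsf K)\ge R(\mu,\mathsf Q)$ for large $\mu$, the generator $A=\mathsf Q+\mathsf K$ satisfies \eqref{R}.

In particular, take $d\ge2$, $\mathsf K=0$ and $\mathsf Q(\xi)=a(\xi)(S_d-I)$, where $a\ge0$ is not essentially bounded. Then $\sigma(A)$ contains an unbounded part of the ray $\arg\zeta=\pi/2+\pi/d$. So in Theorem \ref{T:main} the generator need not be bounded, and no single angle $\nu<\pi/2$ works for all generators, even for $p=2$.

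By Proposition \ref{P:adm}, an inverse estimate settles admissibility for positive operators on one side of the system. The next result treats both sides and needs no positivity of $B$ or $C$.

\begin{theorem}\label{T:Weiss}
Let $1<p<\infty$. Let $A$ generate a positive $C_0$-semigroup on $X=L^p(\Omega)$ and satisfy \eqref{R} or \eqref{Rs}. Let $\omega>\omega_0(A)$, and let $U,Y$ be Banach spaces.
\begin{itemize}
\item[(a)] For $p\le r<\infty$, an operator $C\in\calL(D(A),Y)$ is $L^r$-admissible if and only if
\[
\sup_{\lambda>0}\lambda^{1-1/r}\|CR(\omega+\lambda,A)\|<\infty.
\]
\item[(b)] For $1<r\le p$, an operator $B\in\calL(U,X_{-1})$ is $L^r$-admissible if and only if
\[
\sup_{\lambda>0}\lambda^{1/r}\|R(\omega+\lambda,A_{-1})B\|<\infty.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Admissibility is invariant under rescaling, so we may assume that $\omega=0>\omega_0(A)$. It is then equivalent to the corresponding estimate on $[0,\infty)$.

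(a) Necessity follows by applying H\"older's inequality to $CR(\lambda,A)x=\int_0^\infty e^{-\lambda t}CT(t)x\,dt$, $x\in D(A)$. For sufficiency, we use \eqref{BV2} with $V_1\in\calL_+(X)$. By Fubini's theorem,
\[
\int_0^\infty\|tAT(t)x\|^p\,\frac{dt}t=\int_\Omega\int_0^\infty|tAT(t)x|^{p-1}|AT(t)x|\,dt\le\int_\Omega(V_1|x|)^p\le\|V_1\|^p\|x\|^p.
\]
Since also $\|tAT(t)x\|\le\|V_1\|\|x\|$ and $r\ge p$, we obtain
\begin{equation}\label{square}
\int_0^\infty\|tAT(t)x\|^r\,\frac{dt}t\le\|V_1\|^r\|x\|^r.
\end{equation}
The resolvent condition gives a constant $\kappa$ such that
\[
\|CT(t)\|\le\|CR(t^{-1},A)\|\,\|(t^{-1}-A)T(t)\|\le\kappa t^{-1/r},\qquad t>0.
\]
From $CT(2t)x=-2\int_t^\infty CT(s)AT(s)x\,ds$ we therefore get
\[
\|CT(2t)x\|\le2\kappa\int_t^\infty s^{-1/r}\|AT(s)x\|\,ds.
\]
Hardy's inequality $\int_0^\infty(\int_t^\infty h)^r\,dt\le r^r\int_0^\infty(sh(s))^r\,ds$, valid for $h\ge0$, and \eqref{square} now yield
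\[
\int_0^\infty\|CT(2t)x\|^r\,dt\le\big(2\kappa r\|V_1\|\big)^r\|x\|^r.
\]

(b) The adjoint $A^*$ generates a positive $C_0$-semigroup on $L^{p'}(\Omega)$ and satisfies \eqref{Rs} or \eqref{R}. As $X$ is reflexive, $B$ is $L^r$-admissible if and only if $B^*\in\calL(D(A^*),U')$ is an $L^{r'}$-admissible observation operator for $A^*$, see \cite[Section 6]{WO}. Since $r'\ge p'$ and $\|B^*R(\lambda,A^*)\|=\|R(\lambda,A_{-1})B\|$, the claim follows from (a).
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{T:Weiss}, $A$ also has maximal $L^r$-regularity on bounded time intervals for all $1<r<\infty$. Indeed, by Theorem \ref{T:main} the operator $\omega-A$ has bounded imaginary powers of angle less than $\pi/2$, so the Dore--Venni theorem \cite{DV} applies.
\end{remark}

On $L^1$, the dual estimate makes the resolvent condition unnecessary.

\begin{corollary}
Let $A$ generate a positive $C_0$-semigroup on $L^1(\Omega)$, and assume that $D(A)$ is majorizing. Then every $C\in\calL(D(A),Y)$, for every Banach space $Y$, is $L^1$-admissible.
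\end{corollary}
\begin{proof}
Assume \eqref{normal}. By Theorem \ref{T:obs}, case (b) of Theorem \ref{T:main} applies. The norm of $L^1$ is additive on the cone, so \eqref{BV2} gives $\int_0^\infty\|AT(t)x\|\,dt\le\|V_1\|\|x\|$. It remains to note that $\|CT(t)x\|\le\|CR\|\|AT(t)x\|$.
\end{proof}

\section{Conclusion}
On $L^1$, the inverse estimate \eqref{R} follows from conservation of mass and implies no smoothing. We have shown that on a Banach lattice which is $p$-convex for some $p>1$ it forces analyticity, an $H^\infty$-calculus dominated by one positive operator into the bidual, and locally bounded variation of the orbits in the lattice sense. The dual estimate \eqref{Rs} has the same consequences on lattices which are $q$-concave for some $q<\infty$. For positive systems on $L^p$, $1<p<\infty$, this determines the scope of admissibility criteria based on inverse estimates. They can never be applied to non-analytic dynamics, and where they do apply, the $L^p$-admissibility of every control and observation operator is decided by the resolvent on the real axis.

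\end{document}
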